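# Optimal Averaging Time for Periodic Gossip Algorithms in One-Dimensional Lattice Networks with Link Failures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Periodic gossip computes an average through a fixed schedule of weighted pairwise exchanges, with one number stored at each node. Kouachi, Dhuli and Singh analyzed it on a one-dimensional lattice of $n$ nodes, and under link failures their convergence rate is of order $n^{-2}$. We ask how far a better schedule can improve on this when exchanges fail independently with a fixed, known probability $p\in(0,1)$. With weights in $[0,1]$, every schedule needs $\Omega(n^2)$ rounds and $\Omega(n^3)$ exchanges to reach relative root-mean-square error $1/4$. Arbitrarily small negative weights remove this barrier. For every fixed $\delta>0$, we construct a schedule with link- and time-dependent weights in $[-\delta,\delta]$ that reaches error $1/n$ in $O(n)$ rounds and $O(n\log n)$ exchanges. Both orders are optimal among schedules with arbitrary real weights. The nodes use no extra memory and never react to a failure, but their intermediate values may be polynomially large. When $n$ is a power of two, a second schedule has mean-square convergence rate $n^{-o(1)}$ per round.

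## I. Introduction

Gossip algorithms [2] suit sensor networks because a node stores a single value and a failed exchange can simply be ignored. Their weakness is slow convergence on long networks. Kouachi, Dhuli and Singh [1] computed the spectrum of periodic gossip on a one-dimensional lattice with a common gossip weight $w$. They found that weights above $1/2$ help considerably. They also computed the spectrum of the expected gossip matrix for $w=1/2$ when links fail with probability $p$. Its spectral gap is of order $n^{-2}$.

On reliable links, acceleration is well understood. The best common weight is $1/(1+\sin(\pi/n))$, which gives a rate of order $1/n$ [3]. Time-varying weights give the exact average in linear time on rings [4] and trees [5]. These guarantees assume that every exchange succeeds.

Under random failures, mean-square rates were computed in [6], and fixed weights were optimized in [8]. Negative weights are known to help in fixed linear iterations [7]. However, any time-invariant smooth update with one number per node needs $\Omega(n^2)$ steps on a line [9]. Other accelerations enlarge the node state, using a second register [10], [11] or coding and retransmission [12]. Indeed, linear time is easy if nodes can store partial sums and resend lost messages.

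We keep the update rule and the failure model of [1], and choose only the schedule and its weights. To our knowledge, no subquadratic averaging time was known in this model for any fixed $p>0$.

### A. Our Main Contributions

Exchanges fail independently with probability $p$, and we write $q=1-p$. Schedules may depend on $n$ and $p$. Constants may depend on the weight bound $\delta$.

(1) With arbitrary real weights, error $1/4$ requires $\Omega(n/q)$ rounds and $\Omega(n\log n/\log(1/p))$ exchanges. With weights in $[0,1]$, it requires $\Omega(pn^2/q)$ rounds and $\Omega(pn^3/q)$ exchanges (Theorem 1).

(2) Unreliable exchanges can copy the average of a block of nodes along the lattice at a speed of order $q$ (Theorem 2).

(3) Weights in $[-\delta,\delta]$ achieve error $1/n$ in $O(n/q)$ rounds and $O(n\log n/q)$ exchanges (Theorem 3). The resulting rate is $\Omega(q\log n/n)$. For fixed $p$ and large $n$, this exceeds the rate of the best common weight on reliable links.

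(4) When $n$ is a power of two, weights in $[-\delta,\delta]$ achieve rate $\Omega(q\,16^{-\sqrt{\log_2 n}})$ (Theorem 4).

The ideal copying step is a form of the marching method for the discrete Poisson equation [13]. We analyze it in an exponentially weighted norm, a standard device for nonnormal Toeplitz matrices [14]. The quadratic lower bound adapts the usual test-function argument for spectral gaps.

### B. Organization

Section II fixes the model, and Section III proves the lower bounds. Section IV constructs the copying operation. Section V derives the two algorithms from it, and Section VI compares the bounds.

## II. Brief Review of Periodic Gossip with Link Failures

The nodes $1,\dots,n$, with $n\ge2$, hold real values $x_1,\dots,x_n$. Link $i$ joins nodes $i$ and $i+1$, and its difference is $y_i=x_i-x_{i+1}$. An *exchange* on link $i$ with weight $w$ is the update

$$x_i\leftarrow x_i-wy_i,\qquad x_{i+1}\leftarrow x_{i+1}+wy_i .$$

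It preserves the sum, fixes constant vectors, and multiplies $y_i$ by $1-2w$. It lowers the squared Euclidean length $|x|^2$ by

$$2w(1-w)y_i^2. \tag{1}$$

A *round* consists of exchanges on disjoint links. A *schedule* is a finite sequence of rounds whose links and weights are fixed in advance. Each scheduled exchange fails independently with probability $p\in(0,1)$, in which case both nodes keep their values. Failed exchanges are included in all counts. A periodic gossip algorithm repeats one schedule, which may use a link many times.

For a random scalar or vector, put $\|Z\|=(\mathbb E|Z|^2)^{1/2}$. For a random matrix, $\|A\|$ is the supremum of $\|Ax\|$ over deterministic unit vectors $x$. Conditioning gives $\|AB\|\le\|A\|\|B\|$ when $A$ and $B$ are independent.

Suppose that the pairs $(A_i,\tilde A_i)$ are independent, with $\|A_i\|\le M$ and $\|\tilde A_i-A_i\|\le\gamma\le M$. Telescoping gives

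$$\|\tilde A_r\cdots\tilde A_1-A_r\cdots A_1\|\le r(2M)^{r-1}\gamma. \tag{2}$$

Let $W$ be the random matrix of a schedule with $T$ rounds, and let $J=\mathbf 1\mathbf 1^{\mathsf T}/n$. The *error* of the schedule is $\varepsilon=\|W-J\|$. Since $WJ=JW=J$, errors are submultiplicative under repetition. If $W_1,W_2,\dots$ are the matrices of successive periods, the *convergence rate* per round satisfies

$$R:=\lim_{k\to\infty}-\frac{\ln\|W_k\cdots W_1-J\|}{kT}\ \ge\ \frac{\ln(1/\varepsilon)}{T}. \tag{3}$$

By Jensen's inequality, the expected matrix, which is the object studied in [1], converges at least this fast.

Fix $\delta\in(0,1/2]$. The constants $C$, $c>0$, $n_0$, and those in $O(\cdot)$, depend at most on $\delta$. The value of $C$ may change between occurrences. We use the following standard estimate to average short blocks.

**Lemma 1.** *On $m\ge 2$ nodes, alternate the odd and even links with weight $\delta$. For $0<\gamma\le1/2$, the error is at most $\gamma$ after $O(m^2\ln(1/\gamma)/q)$ rounds.*

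*Proof.* Let $x$ have sum zero, and let $y'$ be the differences after the odd round. Put $y_m=0$. For even $j$, we have $y_j^2\le2y_j'^2+y_{j-1}^2+y_{j+1}^2$. By (1), the expected decrease of $|x|^2$ over two rounds is at least

$$q\delta\Big(\sum_{j\text{ odd}}y_j^2+\mathbb E\sum_{j\text{ even}}y_j'^2\Big)\ge\frac{q\delta}3\sum_jy_j^2\ge\frac{q\delta}{3m^2}|x|^2 .$$

The last step uses $|x_i|\le\sum_j|y_j|$. Iteration proves the claim. ∎

## III. Lower Bounds for a One-Dimensional Lattice Network

**Theorem 1.** *Suppose that a schedule has $T$ rounds, $N$ exchanges and error at most $1/4$.*

*(a) For arbitrary real weights,*

$$T\ge\frac{n-1}{4q},\qquad N\ge\frac{(n-1)\ln(n-1)}{3\ln(1/p)} .$$

*(b) If all weights lie in $[0,1]$, then*

$$T\ge\frac{p(n^2-1)}{5q},\qquad N\ge\frac{p\,n(n^2-1)}{10q}.$$

*Proof.* (a) Let $x$ be the indicator of the first $k=\lceil n/3\rceil$ nodes. Place a marker at node $k$. When the marker is at $j$ and an exchange on link $j$ succeeds, move it to $j+1$. All nodes beyond the marker hold zero. If the marker never reaches $n-k+1$, then

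$$|Wx-Jx|^2\ge\frac{k^2}{n-k}-\frac{k^2}{n}=\Big(\frac k{n-k}\Big)^2|x-Jx|^2\ge\frac14|x-Jx|^2 .$$

Thus, with probability at least $3/4$, the marker crosses the $h=n-2k+1\ge(n-1)/3$ links $k,\dots,n-k$. Its expected advance in one round is at most $q$. Hence $qT\ge3h/4$.

Suppose that these links are scheduled $N_1,\dots,N_h$ times. A crossing needs a success on each of them, so $\prod_i(1-p^{N_i})\ge3/4$. By convexity,

$$hp^{N/h}\le\sum_ip^{N_i}\le\ln(4/3)<1/3.$$

This gives the bound on $N$.

(b) Start from $f_i=(n+1)/2-i$, which has sum zero and $|f|^2=n(n^2-1)/12$. By independence, the expected state undergoes reliable exchanges with weights $u_s=qw_s\in[0,q]$, for $1\le s\le N$. Its final length is $r|f|$ with $r\le1/4$.

Let $z_s$ be the difference of the expected state on the link used by exchange $s$, just before that exchange. The exchange lowers the inner product with $f$ by $u_sz_s$. By Cauchy–Schwarz and (1),

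$$(1-r)^2|f|^4\le\Big(\sum_su_sz_s\Big)^2\le\sum_su_s(1-u_s)z_s^2\ \sum_s\frac{u_s}{1-u_s}\le\frac{1-r^2}2|f|^2\,\frac{Nq}p .$$

Therefore $Nq/p\ge\frac65|f|^2$. The bound on $T$ follows from $N\le Tn/2$. ∎

## IV. Copying a Value over Unreliable Links

Throughout this section, all scheduled weights lie in $[-\delta,\delta]$.

### A. Effective Weights

A run of exchanges on one link acts as a single exchange with a random *effective weight* $\omega$. If the run has weight $w$ and $Z$ successes, then $1-2\omega=(1-2w)^Z$.

**Lemma 2.** *Let $0<\eta\le1$ and $K=\lceil C/(q\eta^2)\rceil$, with $C$ sufficiently large. For every $v\in[-3,1/3]\cup\{1/2\}$, some run of $K$ exchanges satisfies $\|\omega-v\|\le\eta|v|$. Every initial part of the run has matrix norm $O(1)$.*

*Proof.* Write $G=1-2\omega$. For $v=1/2$, take $w=\delta$. Then

$$\mathbb EG^2=(1-4q\delta(1-\delta))^K\le e^{-2q\delta K}\le\eta^2.$$

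Otherwise, put $g=1-2v\in[1/3,7]$ and take $w=(1-g^{1/K})/(2q)$. Since $|\ln g|\le\min(2,6|v|)$, we have $|w|\le6|v|/(qK)\le\delta$. The variable $G$ is a product of $K$ independent factors, each with mean $g^{1/K}\ge1/3$ and variance $4pqw^2$. Hence $\mathbb EG=g$ and

$$\operatorname{Var}G\le g^2\big(e^{36qKw^2}-1\big)=O\big(v^2/(qK)\big).$$

This proves the estimate. In both cases, the second moments of the partial products form a geometric progression from $1$ to $\mathbb EG^2$, so they are bounded. ∎

### B. Propagation along the Lattice

#### 1) Step 1: Three nodes

On nodes $i,i+1,i+2$, consider four reliable exchanges in this order:

1. weight $1/2$ on link $i+1$;
2. weight $-3$ on link $i$;
3. weight $1/3$ on link $i+1$;
4. weight $1/2$ on link $i$.

They fix $(1,1,1)$, annihilate $(0,1,-1)$, and send

$$(1,0,0)\to(1,0,0)\to(4,-3,0)\to(4,-2,-1)\to(1,1,-1).$$

Their product is therefore the *ideal gate* at $i$,

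$$(a,b,c)\longmapsto(a,\ a,\ b+c-a). \tag{4}$$

The *actual gate* replaces each of the four exchanges by a run from Lemma 2. It takes $O(1/(q\eta^2))$ rounds. By (2), its matrix differs from the ideal one by $O(\eta)$ in norm, and the difference annihilates constants. Thus, for any input independent of the gate's failures, the output is the ideal output plus an error $e$. This error is supported on the three nodes, has sum zero, and satisfies

$$\|e\|\le C\eta\,(\|y_i\|+\|y_{i+1}\|). \tag{5}$$

#### 2) Step 2: A window

Applying each gate once would let the errors accumulate. We instead apply the gates repeatedly, so that errors are carried to the right and damped behind.

Consider a window of $m\ge3$ nodes, numbered $1,\dots,m$. A *cycle* has three stages. Stage $r$ applies in parallel the gates at all $i\le m-2$ with $i\equiv r\pmod3$. For a random state, define

$$\Phi=\sum_{i=1}^{m-2}4^{-i}\|y_i\|,\qquad D=\sum_{j=1}^m(x_1-x_j)=\sum_{i=1}^{m-1}(m-i)y_i .$$

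**Lemma 3.** *Take $\eta$ to be a sufficiently small constant. Run $5m$ cycles, which take $O(m/q)$ rounds, on an input $x$ independent of their failures. Let $\Phi_0$ and $D_0$ be the initial values of $\Phi$ and $D$, and put $H=\|D_0\|+4m\Phi_0$. The output $x'$ satisfies*

$$\|x_1'-x_1\|\le4\Phi_0+Cm4^{-m}H,\qquad \|y_j'\|\le C4^{j-m}H\quad(1\le j<m). \tag{6}$$

*Every intermediate value has norm at most $C(\|x_1\|+4^mH)$.*

*Proof.* Put $d=4^{-m}\|D\|$. Solve the definition of $D$ for $y_{m-1}$, and use $j4^{1-j}\le1/2$ for $j\ge2$. This gives

$$\sum_{i=1}^{m-1}4^{-i}\|y_i\|\le4(\Phi+d). \tag{7}$$

Ideal gates preserve $x_1$ and the sum, and hence preserve $D$. They also act linearly on $(y_1,\dots,y_{m-2})$. By (4), the gate at $i$ sends the unit vector $\mathbf e_i$ to $2\mathbf e_{i+1}-\mathbf e_{i+2}$, where indices above $m-2$ are dropped. It fixes the other unit vectors.

Consequently no ideal gate increases the norm $\sum_{i\le m-2}4^{-i}|y_i|$. During an ideal cycle, $\mathbf e_i$ is unchanged until gate $i$ acts, and its norm is then multiplied by at most $2/4+1/16=9/16$. By Minkowski's inequality, an ideal stage does not increase $\Phi$, and an ideal cycle multiplies $\Phi$ by at most $9/16$.

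Now let $e$ be the total error in an actual stage. By (5) and (7), both $\Phi(e)$ and $\|e_1\|$ are at most $C\eta(\Phi+d)$. Since $e$ has sum zero, it changes $D$ by $me_1$.

Let the index $t$ count cycles, and put $\kappa=m4^{-m}$. Adding the errors of the three stages, and fixing $\eta$ small enough independently of $m$ and $p$, we obtain

$$\Phi_{t+1}\le\tfrac34\Phi_t+d_t,\qquad \|x_1(t+1)-x_1(t)\|\le\Phi_t+d_t,\qquad d_{t+1}\le d_t+\kappa(\Phi_t+d_t). \tag{8}$$

The quantity $V_t=d_t+4\kappa\Phi_t$ satisfies $V_0=4^{-m}H$ and

$$V_{t+1}\le V_t+5\kappa d_t\le(1+5\kappa)V_t.$$

Since $m\kappa$ is bounded, for $t\le5m$ we get

$$d_t\le C4^{-m}H,\qquad \Phi_t\le(3/4)^t\Phi_0+C4^{-m}H. \tag{9}$$

Summing the middle inequality of (8) proves the first part of (6). The second part follows from (7), (9) and $(3/4)^5<1/4$.

The same estimates give the asserted bound on the values between cycles. Within a cycle, the largest norm of a value grows by at most a constant factor, by Lemma 2. ∎

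#### 3) Step 3: A long segment

From now on, assume that

$$n\ge n_0,\qquad 4^{\ell}\ge n^3,\qquad 3\ell\le s\le n. \tag{10}$$

A *sweep* of a segment with nodes $1,\dots,s$ applies Lemma 3 to a succession of overlapping windows. For $k=0,\dots,\lfloor s/\ell\rfloor-3$, window $k$ consists of nodes $k\ell+1,\dots,(k+3)\ell$, except that the last window is extended to node $s$. Each window has fewer than $4\ell$ nodes. A sweep therefore takes $O(s/q)$ rounds and $O(s\ell/q)$ exchanges.

**Lemma 4.** *Let the input of a sweep satisfy $|x|\le1$. Every output value has norm at most $Cn$, and every intermediate value has norm at most $Cn4^{4\ell}$. If $x_1=\dots=x_\ell$, then the output $x'$ also satisfies*

$$\|x_j'-x_1\|\le Cn^24^{-\ell}\qquad(1\le j\le s-\ell).$$

*Proof.* Put $\gamma=4^{-\ell}$. Let $\Phi^{(k)}$ and $H^{(k)}$ be the initial quantities of window $k$. Let $B$ be the maximum of $1$, all the $H^{(k)}$, and the norms of all node values at the start or end of any window.

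We have $\Phi^{(0)}\le1$. For $k\ge1$, the preceding window leaves the $i$th difference of window $k$ with norm at most $C4^{i-2\ell}B$ for $i<2\ell$, by (6). The other differences have norm at most $2B$. Hence

$$\Phi^{(k)}\le C\ell4^{-2\ell}B\le C\gamma B\qquad(k\ge1).$$

Consider the nodes of window $k$ other than its last $\ell$. By (6), each ends within $4\Phi^{(k)}+C\gamma B$, in norm, of the starting value of the window's first node. The first node of the next window is one of them. By induction, after window $k$, every node $j$ of the segment that precedes the last $\ell$ nodes of that window satisfies

$$\|x_j^{\rm current}-x_1\|\le4\Phi^{(0)}+Cn\gamma B. \tag{11}$$

In particular, these values have norm at most $CA$, where $A=1+n\gamma B$.

When window $k$ starts, the sum of the values from node $1$ to the end of that window still has its original value. The nodes before the window, and its first node, have norms at most $CA$. Thus the window's quantity $D$ has norm at most $CnA$, and so $H^{(k)}\le CnA$. By (6), all output values of the window have norm at most $CnA$. Nodes not yet reached keep their inputs.

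It follows that $B\le Cn(1+n\gamma B)$. By (10), $n^2\gamma\le1/n$, so $B\le Cn$ if $n_0$ is large enough. This bounds the outputs, and Lemma 3 then bounds the intermediate values.

Finally, if $x_1=\dots=x_\ell$, then $\Phi^{(0)}\le C\gamma$, and (11) gives the last claim. ∎

### C. Block Copies

Call the first $\ell$ nodes of the segment its *source* and the last $\ell$ nodes its *sink*. The *ideal block copy* $Q$ assigns the average of the source to the first $s-\ell$ nodes. It assigns to the sink the common value that preserves the sum, and it leaves nodes outside the segment unchanged. It fixes constants and satisfies $\|Q\|\le4n$. Reversing the numbering gives a leftward block copy.

**Theorem 2.** *Assume (10), and let $\mathcal A$ be a schedule on $\ell$ nodes with error at most $4^{-\ell}$. Apply $\mathcal A$ to the source, sweep the segment, and apply $\mathcal A$ to the sink. The resulting matrix $\tilde Q$ satisfies*

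$$\|\tilde Q-Q\|\le Cn^34^{-\ell}.$$

*Proof.* First suppose that both block averages are exact, and let $|x|\le1$. By Lemma 4, each of the first $s-\ell$ outputs is within $Cn^24^{-\ell}$ of the corresponding entry of $Qx$. Both vectors have the same sum and are constant on the sink. Their difference therefore has norm at most $Cn^34^{-\ell}$.

The sweep has matrix norm at most $Cn^2$, again by Lemma 4. Replacing the two exact averages by $\mathcal A$ thus adds at most $Cn^24^{-\ell}$. ∎

## V. Averaging Time and Convergence Rate

### A. For Arbitrary $n$

**Theorem 3.** *For every $n\ge2$ and $p\in(0,1)$, there is a schedule with weights in $[-\delta,\delta]$ that has error at most $1/n$ and uses*

$$T\le Cn/q\ \text{ rounds},\qquad N\le Cn\ln n/q\ \text{ exchanges}.$$

*For an input of unit length, every intermediate value has norm $n^{O(1)}$. Periodic repetition has rate $R\ge cq\ln n/n$.*

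*Proof.* Lemma 1 handles bounded $n$. For large $n$, put

$$\ell=\lceil12\log_2n\rceil,\qquad v=-\frac{\ell^3}{n(n-3\ell)} .$$

We use three operations:

- $Q$ is the rightward block copy on nodes $1,\dots,n$.
- $P$ is a run on link $n-\ell$ from Lemma 2, with target $v$ and $\eta=n^{-1/2}$.
- $Q'$ is the leftward block copy on nodes $n-\ell,\dots,1$.

The schedule applies $Q$ once, and then repeats the sequence $P,Q',Q$ six times.

First let the block copies be ideal, while $P$ remains random. Take an input of unit length and sum zero. The initial $Q$ produces a vector of length at most $4n$. This vector is a multiple of the vector $u$ that equals $1$ on the first $n-\ell$ nodes and $-(n-\ell)/\ell$ on the rest.

We follow $u$ through $P,Q',Q$. If $P$ has effective weight $\omega$, it changes node $n-\ell$ by $-\omega n/\ell$. The source of $Q'$ then has average $1-\omega n/\ell^2$. The copy $Q'$ gives this value to the $n-3\ell$ nodes between its source and its sink. By conservation of the sum, each of the nodes $1,\dots,\ell$ receives

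$$1+\frac{\omega n(n-3\ell)}{\ell^3}=1-\frac\omega v .$$

The total sum is still zero, so $Q$ now produces $(1-\omega/v)u$.

By Lemma 2, $\|1-\omega/v\|\le n^{-1/2}$. Six independent repetitions therefore leave error at most $4n\cdot n^{-3}$.

Now implement the block copies by Theorem 2, with $\mathcal A$ from Lemma 1. The schedule has $19$ operations, and $4^{-\ell}\le n^{-24}$. By (2), the additional error is at most $Cn^{18}\cdot n^3\cdot n^{-24}$. The total error is at most $4n^{-2}+Cn^{-3}\le1/n$.

Each $P$ costs $O(n/q)$ rounds and exchanges. Each $\mathcal A$ costs $O(\ell^3/q)$ rounds and $O(\ell^4/q)$ exchanges, and both are $O(n/q)$. Each sweep costs $O(n/q)$ rounds and $O(n\ell/q)$ exchanges. This proves the bounds on $T$ and $N$.

Every initial part of each operation has norm $n^{O(1)}$, by (1) and Lemmas 2 and 4. This bounds the intermediate values. The rate follows from (3). ∎

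**Remark 1.** On an $r$-dimensional lattice of side $n$, apply Theorem 3 in parallel to all lines in one coordinate direction, and then to each other direction in turn. Each phase is within $1/n$ of an orthogonal projection, and the product of these projections is the global average. The error is therefore at most $(1+1/n)^r-1$ after $O(rn/q)$ rounds.

### B. For $n$ a Power of Two

The accuracy of one period above is limited by the randomness of $P$. When $n$ is a power of two, block copies alone suffice.

**Theorem 4.** *For every $n=2^k$ with $k\ge1$ and every $p\in(0,1)$, there is a schedule with weights in $[-\delta,\delta]$ that has error at most $4^{-n}$ and uses at most $C16^{\sqrt k}\,n/q$ rounds. Periodic repetition has rate*

$$R\ge cq\,16^{-\sqrt{\log_2n}} .$$

*Proof.* Write the least number of rounds needed for error $4^{-n}$, with weights in $[-\delta,\delta]$, as $\tau(k)n/q$. For bounded $k$, Lemma 1 bounds $\tau(k)$ uniformly in $p$. For large $k$, put

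$$b=2^{\lceil4\sqrt k\rceil},\qquad \ell=n/b=2^{k'},\qquad j=4\ell/b .$$

Then $b\ge16$, $\ell$ is even, $j$ is an integer in $[1,\ell]$, and $4^\ell\ge n^3$.

We claim that the following six ideal block copies have product $J$. Intervals denote sets of nodes, and triples list the values on three consecutive blocks of length $\ell$, from left to right.

1. Copy rightward on $(0,n]$. The result is a linear combination of $\mathbf 1$ and the indicator of $(n-\ell,n]$. All copies fix constants, so it suffices to follow this indicator. Its average is $1/b$.
2. Copy leftward on $(n-3\ell,\ n]$. This segment now holds $(-1,1,1)$.
3. Copy leftward on $(n-9\ell/2,\ n-3\ell/2]$. The source has average $0$ and the segment has sum $-\ell/2$. The segment now holds $(-\frac12,0,0)$.
4. Copy leftward on $(n-13\ell/2,\ n-7\ell/2]$. This segment now holds $(\frac12,-\frac12,-\frac12)$.
5. Copy leftward on $(\ell-j,\ n-5\ell]$. The source has average $0$ and the segment has sum $\ell/4$. The sink $(\ell-j,\ 2\ell-j]$ receives the value $1/4$, and the nodes before it still hold $0$.
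6. Copy rightward on $(0,n]$. The source has average $j/(4\ell)=1/b$, which is the global average. Every node therefore receives $1/b$.

This proves the claim.

Implement the six copies by Theorem 2, taking for $\mathcal A$ a schedule with $\tau(k')\ell/q$ rounds. One pass takes at most $(Cn+12\tau(k')\ell)/q$ rounds. By (2), its error is at most $Cn^84^{-\ell}$, which is at most $2^{-\ell}$ for large $k$. Hence $2b$ passes give error at most $4^{-n}$, and

$$\tau(k)\le Cb+24\,\tau(k').$$

We have $b\le2\cdot16^{\sqrt k}$ and $\sqrt{k'}\le\sqrt k-2$. Since $24/256<1$, induction gives $\tau(k)\le C16^{\sqrt k}$. The rate follows from (3). ∎

**Remark 2.** With probability at least $p^t$, node $1$ has no successful exchange during the first $t$ rounds. Hence every periodic algorithm has $R\le\frac12\ln(1/p)$. For fixed $p$, the best rate along powers of two is therefore $n^{-o(1)}$. We do not claim polynomially bounded intermediate values in Theorem 4.

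## VI. Comparison of the Bounds

Table I combines Lemma 1, Theorem 1 and Theorem 3.

**Table I.** Optimal cost of reaching error $1/4$, for fixed $p\in(0,1)$ and $\delta>0$.

| Allowed weights | Rounds | Exchanges |
|---|---|---|
| $[0,1]$ | $\Theta(n^2)$ | $\Theta(n^3)$ |
| $[-\delta,\delta]$ | $\Theta(n)$ | $\Theta(n\log n)$ |
| All real numbers | $\Theta(n)$ | $\Theta(n\log n)$ |

The first row is attained by the average periodic gossip algorithm of [1], by Lemma 1 with $\delta=1/2$. Thus, for fixed $p$, no tuning within $[0,1]$ improves its averaging time by more than a constant factor. In the other two rows, the schedule of Theorem 3 attains both entries at once.

## VII. Conclusions

For a one-dimensional lattice with independent link failures of fixed probability, we have determined the optimal orders of the number of rounds and the number of exchanges in periodic gossip. Weights in $[0,1]$ force quadratic time. Arbitrarily small weights of both signs give linear time, with no additional memory and no failure detection.

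The constructions assume a common clock, known node positions, known $n$ and $p$, and exact arithmetic. Their constants are large and have not been optimized. It remains open whether the rate $n^{-o(1)}$ is attainable for all $n$, and whether linear time is possible while all values stay within a constant multiple of the initial range.
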